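# When censored patients add information under informative covariate censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of neurodegenerative disease describe decline relative to the time of diagnosis, which is right-censored for most patients. When study exit may depend on that time in an unknown way, the complete case estimator remains valid. A semiparametric estimator, SPIRE, was recently proposed to improve on it. We ask when any improvement is possible. With one normally distributed measurement per patient, it never is. With repeated measurements, the answer depends on the law that gives the rate of decline as a function of the current score. For every rational law with a baseline approached exponentially, we find an explicit critical noise level, which may be zero, finite or infinite. Below it, two visits suffice to lower the efficiency bound for every parameter of the law. At or above it, the complete case estimator is efficient for any number of visits, provided the gaps between visits avoid a countable set. Among laws with free coefficients, exactly four families allow a gain on more than a null set: exponential, logistic, Michaelis–Menten and Haldane. For these we give an explicit estimator that improves on the complete case estimator without a working model.

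## 1 Introduction

Patients with a slowly progressing disease are easiest to compare when their measurements are aligned at diagnosis (Kong et al. 2018). Most of them, however, leave the study undiagnosed. In the Huntington disease cohort analyzed by Zhang et al. (2025), about 85% did. An analysis of diagnosed patients therefore uses a small part of the data, and we would like to know what the rest is worth.

Under noninformative censoring, censored patients can improve efficiency (Lee et al. 2024). But exit may be prompted by an approaching diagnosis. Zhang et al. (2025) therefore leave the joint distribution of the two times unrestricted. They derive the efficient score and build on it the estimator SPIRE, which is designed to stay consistent under any working model. The contribution of a censored patient to this score is defined through an integral equation. Their work does not determine when that contribution differs from zero.

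The closest earlier results concern other models with an unrestricted latent variable. Tsiatis and Ma (2004) and Bonhomme (2012) construct estimating functions that are unbiased for every latent distribution, when such functions exist. Existence has to be decided model by model (Dhaene and Weidner 2023). The best-known answer is that of Chamberlain (2010): in a two-period binary panel, only logistic errors give positive information. For curved exponential families, Wijsman (1958) obtained unbiased estimators of zero from polynomial constraints, and Messig and Strawderman (1993) gave complete examples. For nonlinear errors-in-variables regression, Butucea and Taupin (2008) give sufficient conditions for root-$n$ estimation. None of these results says which trajectories make a censored patient informative.

We give a necessary and sufficient condition for trajectories that solve $m'=v(m)$ with $v$ rational. Such equations, with polynomial $v$, are used to reconstruct long trajectories from short follow-up (Budgeon et al. 2017). The condition has two parts. The slopes of $v$ at its complex zeros must be nonzero rational multiples of one another. In addition, the noise must lie below a level set by the behavior of $v$ at infinity.

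The main step is to rule out relations, given by entire functions, among time shifts of one trajectory. Polynomial relations among solutions of first-order autonomous equations are well understood (Rosenlicht 1974; Noordman et al. 2022), but they do not decide our question. The Michaelis–Menten and Haldane laws are informative through transcendental relations, and for the Haldane law the information vanishes at a finite noise level.

## 2 The information in a censored observation

### 2.1 Model assumptions

We use the censoring model of Zhang et al. (2025). Let $X$ be the time of diagnosis, $C$ the time of study exit, and $Z$ a vector of covariates. We observe $n$ independent copies of $(Y,W,\Delta,Z)$, where $W=\min(X,C)$ and $\Delta=I(X\le C)$. The outcome $Y$ is independent of $C$ given $(X,Z)$, and the distribution of $(C,X,Z)$ is unknown.

Here $Y=(Y_1,\dots,Y_d)^{\rm T}$ holds a clinical score at visits $0\le t_1<\dots<t_d$, completed by all patients under analysis. We assume

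$$
Y\mid X,Z\sim N_d\{\mu(X),\sigma^2I_d\},\qquad \mu_j(x)=m(t_j-x),\qquad m'=v_\theta(m),\quad m(0)=m_0. \tag{1}
$$

We call $v=v_\theta$ the *law of decline*. The parameter is $\beta=(\theta,m_0,\sigma^2)$, where $m_0$ is the mean score at diagnosis. We impose the following conditions.

- **(C1)** $(C,X)$ has a density given $Z$, $X$ takes values in a bounded interval $[0,L]$, and $0<{\rm pr}(\Delta=1)<1$.
- **(C2)** $v_\theta$ is a ratio of coprime real polynomials of fixed degrees, with coefficients smooth in $\theta$ on an open set. Moreover, $\dot\theta^{\rm T}\partial v_\theta/\partial\theta\not\equiv0$ whenever $\dot\theta\ne0$.
- **(C3)** The solution $m$ is nonconstant and exists on an open interval containing $(-\infty,t_d]$. As $t\to-\infty$, it tends to a simple zero $a$ of $v$.

The value $a$ is the healthy baseline. We write $\lambda=v'(a)$, which is positive. The trajectory is real analytic and strictly monotone.

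### 2.2 Splitting the efficient score

Let $S^F$ be the score for $\beta$ in the density of $Y$ given $(X,Z)$. By Proposition 1 of Zhang et al. (2025), the orthogonal complement $\Lambda^\perp$ of the nuisance tangent space consists of the square integrable functions $b$ of the observed data with $E(b\mid C,X,Z)=0$. Let $\Lambda_0^\perp$ be the subspace of those that vanish when $\Delta=1$. Lemma 1 separates the contributions of diagnosed and censored patients (proof in Section S.1, Supplementary Material).

**Lemma 1.** *The efficient score is $\Delta S^F+S_0$, where $S_0$ is the componentwise projection of $S^F$ onto $\Lambda_0^\perp$. The efficient information is $I_{\rm CC}+I_0$, where $I_{\rm CC}=E\{\Delta (S^F)^{\otimes2}\}$ and $I_0=E(S_0^{\otimes2})$. Under (C1)–(C3), $I_{\rm CC}$ is positive definite.*

The complete case (CC) estimator has asymptotic variance $I_{\rm CC}^{-1}$, so it is efficient exactly when $I_0=0$. If $\Lambda_0^\perp=\{0\}$, then SPIRE coincides with the CC estimator under every working model for which its estimating function lies in $\Lambda^\perp$.

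To study $\Lambda_0^\perp$, we use the classical correspondence between statistics of a normal vector and entire functions of its mean (Bargmann 1961; Stefanski 1989). The next two statements allow the mean to depend on $Z$ (proofs in Section S.2).

**Lemma 2.** *Suppose that $(C,X)$ has a density given $Z$ and that $Y\mid X,Z\sim N_d\{\mu(X,Z),\sigma^2I_d\}$, with $\mu(\cdot,z)$ real analytic on an interval containing the support of $X$. Let $(1-\Delta)b_0(Y,C,Z)\in\Lambda_0^\perp$, and let $\phi_\sigma$ be the $N_d(0,\sigma^2I_d)$ density. For almost every $(c,z)$ given $\Delta=0$, the function*

$$F(u)=\int b_0(y,c,z)\phi_\sigma(y-u)\,dy$$

*is entire on $\mathbb C^d$ and vanishes on the whole curve $\mu(\cdot,z)$. For each $x$ in a set of positive Lebesgue measure,*

$$|F(u)|\le {\rm const}\cdot\exp\{|u-\mu(x,z)|^2/(2\sigma^2)\},\qquad u\in\mathbb C^d. \tag{2}$$

*If $F\equiv0$, then $b_0(\cdot,c,z)=0$ almost everywhere.*

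**Proposition 1.** *In the setting of Lemma 2, let $d=1$ and let $\mu(\cdot,z)$ be nonconstant for almost every $z$. Then $\Lambda_0^\perp=\{0\}$.*

Proposition 1 is a familiar completeness argument, but it covers every outcome model simulated by Zhang et al. (2025). In their Table 1, SPIRE and the CC estimator indeed have the same means and empirical standard deviations to four decimals under the misspecified working model. The differences reported under the correct working model cannot be first-order gains of a regular estimator. A real gain requires a richer outcome, so from now on $d\ge2$.

## 3 The laws of decline that allow an efficiency gain

### 3.1 A critical noise level

We call $v$ *commensurable* if its complex zeros $a_1=a,a_2,\dots,a_k$ are all simple and every ratio $\lambda/v'(a_i)$ is rational. In that case, let $N$ be the least common denominator of these ratios and set $\nu_i=N\lambda/v'(a_i)$. Partial fractions give

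$$\frac{N\lambda}{v(u)}=\sum_{i=1}^k\frac{\nu_i}{u-a_i}+P'(u) \tag{3}$$

for a unique real polynomial $P(u)=p_1u+p_2u^2+\cdots$. For any rational $v$, define

$$
\sigma_*^2=\begin{cases}\infty,& v\text{ commensurable and }\deg P\le1,\\ 1/|p_2|,& v\text{ commensurable and }\deg P=2,\\ 0,&\text{otherwise.}\end{cases}
$$

We need one condition on the visit schedule. Let $M$ be the Riemann sphere with the poles of the differential $du/v(u)$ removed. Call a point of $M$ *marked* if it is a pole of $v$ or the point $\infty$.

- **(C4)** No gap $t_j-t_i$, $i<j$, equals $\int du/v(u)$ along a path in $M$ whose endpoints are marked.

For a given law, (C4) excludes at most countably many gaps. In the examples of Section 4 it excludes none. We can now state the main result (proof in Sections S.3 and S.4).

**Theorem 1 (Classification).** *Assume model (1) and (C1)–(C3), with $d\ge2$.*

*(i) If $\sigma<\sigma_*$, the null space of $I_0$ is exactly the $m_0$ axis. Every smooth scalar function of $(\theta,\sigma^2)$ with nonzero gradient has an efficiency bound strictly below its complete case variance.*

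*(ii) If $\sigma\ge\sigma_*$ and (C4) holds, then $\Lambda_0^\perp=\{0\}$. Hence $I_0=0$, and the CC estimator is semiparametrically efficient.*

There is no intermediate case. Censored patients either inform every direction of $\beta$ except a pure time shift, or they inform none. Which case holds does not depend on the censoring mechanism. Under (C4), it does not depend on the number of visits either.

Commensurability is an arithmetic property, so a small change in the coefficients usually destroys it. The next result lists the families in which the gain survives such changes (proof in Section S.5).

**Corollary 1.** *Fix any visit schedule. Let $\theta$ consist of the free coefficients of a numerator of degree $k$ and a monic denominator of degree $l$. Write $s=u-a$. Four families have $\sigma_*>0$ throughout:*

| $(k,l)$ | Law | $v(u)$ | $\sigma_*^2$ |
|---|---|---|---|
| $(1,0)$ | Exponential | $\lambda s$ | $\infty$ |
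| $(2,0)$ | Logistic | $\lambda s(1-\kappa_1s)$ | $\infty$ |
| $(1,1)$ | Michaelis–Menten | $\lambda s/(1+\kappa_1s)$ | $\infty$ |
| $(1,2)$ | Haldane | $\lambda s/(1+\kappa_1s+\kappa_2s^2)$ | $2/\lvert\kappa_2\rvert$ |

*For every other $(k,l)$, we have $I_0=0$ for almost every $\theta$. In those families, an everywhere regular estimator whose asymptotic variance is continuous in $\beta$ cannot improve on the CC estimator at any $\beta$.*

### 3.2 An estimator that uses the censored patients

Suppose that $\sigma<\sigma_*$. Write $\prod_i(u-a_i)^{\nu_i}=A(u)/B(u)$ with coprime real polynomials $A$ and $B$, and set $H=e^PA/B$. By (3), $H\{m(t)\}=H(m_0)e^{N\lambda t}$. The ratio of the values of $H$ at two visits is therefore free of the time of diagnosis. With $q=e^{N\lambda(t_2-t_1)}$, the entire function

$$
\Phi(u_1,u_2)=A(u_2)B(u_1)e^{\{P(u_2)-P(u_1)\}/2}-qA(u_1)B(u_2)e^{\{P(u_1)-P(u_2)\}/2} \tag{4}
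$$

vanishes at $\{\mu_1(x),\mu_2(x)\}$ for every $x$.

We turn this relation into an estimating function by the corrected score device of Stefanski (1989) and Nakamura (1990). If $Y_j\sim N(u,\sigma^2)$ and $|p|\sigma^2<1$, a Gaussian integral gives

$$
E\left[(1+p\sigma^2)^{-1/2}\exp\left\{\frac{pY_j^2+2rY_j-r^2\sigma^2}{2(1+p\sigma^2)}\right\}\right]=e^{pu^2/2+ru}. \tag{5}
$$

The statistic in (5) has finite variance because $p/(1+p\sigma^2)<1/(2\sigma^2)$. Differentiating in $r$ inserts powers of $u$ on the right. We apply (5) with $(p,r)=\pm(p_2,p_1/2)$ and multiply across the two visits. For every polynomial $R(u_1,u_2)$, this gives an explicit unbiased estimator $\mathcal U(R\Phi)$ of $R\Phi$, with variance locally bounded in $u$. Hence $(1-\Delta)\,\mathcal U(R\Phi)\in\Lambda_0^\perp$.

Let $\mathbf b(y;\beta)$ collect the statistics $\mathcal U(R\Phi)$ over the monomials $R$ of degree at most $K$. Define

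$$D=-E\{(1-\Delta)\partial\mathbf b/\partial\beta^{\rm T}\},\qquad V=E\{(1-\Delta)\mathbf b^{\otimes2}\},\qquad J=D^{\rm T}V^{-1}D.$$

Let $\widehat\beta_{\rm CC}$ be a consistent root of the complete case score equation. Using hats for sample versions evaluated at $\widehat\beta_{\rm CC}$, set

$$
\widehat\beta=\widehat\beta_{\rm CC}+(\widehat I_{\rm CC}+\widehat J)^{-1}\widehat D^{\rm T}\widehat V^{-1}\,n^{-1}\sum_{i=1}^n(1-\delta_i)\mathbf b(y_i;\widehat\beta_{\rm CC}). \tag{6}
$$

This estimator needs neither a working density nor an integral equation. It has the following properties (proof in Section S.6).

**Theorem 2 (Asymptotic normality and strict improvement).** *Assume (C1)–(C3) in one of the four families of Corollary 1, with $\sigma<\sigma_*$. For every $K$,*

$$\sqrt n(\widehat\beta-\beta)\to N\{0,(I_{\rm CC}+J)^{-1}\}$$

*in distribution. For all $K$ above a value depending on the true distribution, $\widehat\beta$ has strictly smaller asymptotic variance than the CC estimator for every nonzero linear combination of $\theta$ and $\sigma^2$.*

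### 3.3 The number of visits for a nonrational law

The conclusion that two visits decide the matter does not extend to all laws. The Gompertz law $v(u)=-\theta u\log u$, with $\theta>0$ and $0<m_0<1$, can require any number (proof in Section S.7).

**Proposition 2.** *Assume (1) and (C1) with the Gompertz law and equal gaps $h$ between visits. Then $I_0\ne0$ if and only if $\alpha=e^{-\theta h}$ is an algebraic number of degree at most $d-1$.*

Two visits suffice when $\alpha=1/2$, and three are needed when $\alpha=(\sqrt5-1)/2$. When $\theta h$ is rational, $\alpha$ is transcendental and no number of visits suffices.

## 4 Examples

**Logistic decline.** Let $v(u)=\lambda u(1-u)$, $h=t_2-t_1$ and $q=e^{\lambda h}$. Up to sign, $\mathcal U\Phi=Y_2(1-Y_1)-qY_1(1-Y_2)$. Write $E_0$ for expectation given $\Delta=0$. Projecting the score onto this one function gives

$$
(I_0)_{\lambda\lambda}\ge{\rm pr}(\Delta=0)\,\frac{h^2q^2\,[E_0\{\mu_1(1-\mu_2)\}]^2}{\sigma^2E_0|\nabla\Phi(\mu)|^2+(q-1)^2\sigma^4}.
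$$

For small noise, a censored patient thus contributes information of order $\sigma^{-2}$, as a diagnosed patient does.

**Asymmetric decline.** Let $v(u)=\lambda u(1-u)(1+\kappa u)$ with $\kappa>0$ and $0<m_0<1$. The ratios $\lambda/v'(a_i)$ are $1$, $-1/(1+\kappa)$ and $-\kappa/(1+\kappa)$, and $P=0$. The only marked point is $\infty$, and every loop integral is purely imaginary, so (C4) always holds. Censored patients therefore add information exactly when $\kappa$ is rational. The efficiency bound is discontinuous at every rational $\kappa$.

**Haldane decline.** Let $v(u)=\lambda u/(1+u^2/u_*^2)$, so that decline is fastest at distance $u_*$ from baseline. Here $H(u)=u\exp\{u^2/(2u_*^2)\}$. The marked points $\pm iu_*$ have the same value of $|H|$, so all integrals in (C4) are purely imaginary. Censored patients add information exactly when $\sigma<\sqrt2\,u_*$.

## 5 Discussion

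When the censoring mechanism is unrestricted, a censored patient can help only through a relation among the mean measurements that holds for every time of diagnosis. One normal measurement admits no such relation. Repeated measurements admit a usable one only for the laws and noise levels in Theorem 1. The criterion can be checked from a partial fraction expansion before any estimator is computed.

The negative result is proved conditionally on $Z$, so it persists when the law and the schedule depend on covariates. When $\sigma_*=0$, its proof uses only that $F$ is entire of order at most two. It then also holds for any positive definite error covariance, including one induced by a normal random intercept.

We have not settled the countably many gaps excluded by (C4), and our arguments rely on normal errors. We also do not claim that (6) attains the efficiency bound, and we have not studied its finite-sample behavior.

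## References

Ascensi, G., Lyubarskii, Y. and Seip, K. (2009). Phase space distribution of Gabor expansions. *Applied and Computational Harmonic Analysis* 26, 277–282.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, I. *Communications on Pure and Applied Mathematics* 14, 187–214.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Budgeon, C. A., Murray, K., Turlach, B. A., et al. (2017). Constructing longitudinal disease progression curves using sparse, short-term individual data with an application to Alzheimer's disease. *Statistics in Medicine* 36, 2720–2734.

Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 44, 393–421.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78, 159–168.

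Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

Kong, S., Nan, B., Kalbfleisch, J. D., Saran, R. and Hirth, R. (2018). Conditional modeling of longitudinal data with terminal event. *Journal of the American Statistical Association* 113, 357–368.

Lee, S., Richardson, B. D., Ma, Y., Marder, K. S. and Garcia, T. P. (2024). Robust and efficient estimation in the presence of a randomly censored covariate. arXiv:2409.07795.

Levin, B. Ya. (1996). *Lectures on Entire Functions*. American Mathematical Society.

Messig, M. A. and Strawderman, W. E. (1993). Minimal sufficiency and completeness for dichotomous quantal response models. *Annals of Statistics* 21, 2149–2157.

Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika* 77, 127–137.

Noordman, M. P., van der Put, M. and Top, J. (2022). Autonomous first order differential equations. *Transactions of the American Mathematical Society* 375. arXiv:1904.08152.

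Rosenlicht, M. (1974). The nonminimality of the differential closure. *Pacific Journal of Mathematics* 52, 529–537.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18, 4335–4358.

Tsiatis, A. A. and Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. *Biometrika* 91, 835–848.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Annals of Mathematical Statistics* 29, 1028–1045.

Zhang, Z., Ma, Y., Marder, K. and Garcia, T. P. (2025). Super doubly robust and efficient estimator for informative covariate censoring. arXiv:2511.02187.

## Supplementary Material

A dot denotes differentiation in a parameter direction $\dot\beta=(\dot\theta,\dot m_0,\dot s)$, where $\dot s$ is the change in $\sigma^2$. Differentiating (1) gives

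$$\dot m'=v'(m)\dot m+\dot v(m),\qquad \dot m(0)=\dot m_0. \tag{S.1}$$

In particular, $\dot m$ is real analytic.

### S.1 Proof of Lemma 1

The observed-data score is $E(S^F\mid Y,W,\Delta,Z)$, so the efficient score is the projection of $S^F$ onto $\Lambda^\perp$. Since $\Delta$ is a function of $(C,X)$, the space $\Lambda^\perp$ is the orthogonal sum of $\Delta\Lambda^\perp$ and $\Lambda_0^\perp$. The components of $\Delta S^F$ lie in the first summand, and those of $(1-\Delta)S^F$ are orthogonal to it. This proves both decompositions.

Next,

$$\dot\beta^{\rm T}I_{\rm CC}\dot\beta=E\left[\Delta\left\{|\dot\mu(X)|^2/\sigma^2+d\,\dot s^2/(2\sigma^4)\right\}\right].$$

If this is zero, then $\dot s=0$ and $\dot m$ vanishes on a set of positive measure, hence everywhere. By (S.1), $\dot m_0=0$ and $\dot v\equiv0$. Condition (C2) gives $\dot\theta=0$. ∎

### S.2 Proofs of Lemma 2 and Proposition 1

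For almost every $(c,z)$ given $\Delta=0$, there is a set of $x$ of positive Lebesgue measure on which $b_0(Y,c,z)$ has mean zero and finite variance under $N_d\{\mu(x,z),\sigma^2I_d\}$. Fix such an $x$ and write $\mu=\mu(x,z)$. Then

$$F(u)=E_\mu\left[b_0\exp\left\{\frac{(u-\mu)^{\rm T}(Y-\mu)}{\sigma^2}-\frac{(u-\mu)^{\rm T}(u-\mu)}{2\sigma^2}\right\}\right].$$

The squared modulus of the exponential has mean $\exp(|u-\mu|^2/\sigma^2)$. The Cauchy–Schwarz inequality gives (2), and Morera's theorem shows that $F$ is entire. The real analytic function $F\{\mu(\cdot,z)\}$ vanishes on a set of positive measure, hence identically. If $F\equiv0$, taking $u-\mu$ imaginary shows that $b_0\phi_\sigma(\cdot-\mu)$ has zero Fourier transform. This proves Lemma 2.

When $d=1$, the curve contains an interval, so $F\equiv0$. Proposition 1 follows. ∎

### S.3 Proof of Theorem 1(i)

By Lemma 1, $I_0\dot\beta=0$ if and only if $\dot\beta^{\rm T}S^F$ is orthogonal to $\Lambda_0^\perp$. For $b_0$ and $F$ as in Lemma 2, the heat equation for $\phi_\sigma$ gives

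$$E(b_0\,\dot\beta^{\rm T}S^F\mid c,x,z)=\nabla F(\mu)^{\rm T}\dot\mu+\tfrac12\dot s\,\nabla^2F(\mu), \tag{S.2}$$

where $\nabla^2$ is the Laplacian. Along the $m_0$ axis, $\dot s=0$ and $\dot\mu=-\dot m_0\,\mu'(x)/v(m_0)$. Since $F\circ\mu\equiv0$, (S.2) vanishes. The $m_0$ axis therefore lies in the null space.

Conversely, suppose that $\dot\beta^{\rm T}S^F$ is orthogonal to $(1-\Delta)\mathcal U(R\Phi)$ for every polynomial $R$. Let $G$ be the distribution of $X$ given $\Delta=0$. By (S.2), with all functions evaluated on the curve,

$$\int\left[R\left\{\nabla\Phi^{\rm T}\dot\mu+\tfrac12\dot s\,\nabla^2\Phi\right\}+\dot s\,\nabla R^{\rm T}\nabla\Phi\right]dG=0. \tag{S.3}$$

Near the curve, $\Phi$ is a nonvanishing multiple of $H(u_2)-qH(u_1)$. Since $H'=N\lambda H/v$, its gradient on the curve is a nonzero multiple of $\{-1/v(\mu_1),1/v(\mu_2)\}$.

Let $R$ run through the Taylor polynomials of $\Phi$, which converge to $\Phi$ together with their gradients on compact sets. Then (S.3) gives $\dot s\int|\nabla\Phi|^2dG=0$, so $\dot s=0$. Because $\mu_1$ is injective, polynomials in $\mu_1$ are dense in the continuous functions on $[0,L]$. Hence (S.3) also gives $\nabla\Phi^{\rm T}\dot\mu=0$ for $G$-almost every $x$.

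Put $\psi=\dot m/m'$ and $h=t_2-t_1$. We have shown that $\psi(t+h)=\psi(t)$ on a set of positive measure, and hence for all $t\le t_1$. By (S.1), $\psi'=(\dot v/v)(m)$. The rational function $\dot v/v$ thus takes a single value at the infinitely many points $m(t_1-jh)$, $j\ge0$, and is constant. Then $\psi$ is affine and periodic, so the constant is zero. By (C2), $\dot\theta=0$. This identifies the null space.

Finally, let $\ell\ne0$ have zero $m_0$ coordinate. We have

$$\ell^{\rm T}(I_{\rm CC}+I_0)^{-1}\ell=\max_w\,(2\ell^{\rm T}w-w^{\rm T}I_{\rm CC}w-w^{\rm T}I_0w)\le\ell^{\rm T}I_{\rm CC}^{-1}\ell. \tag{S.4}$$

Equality would put $I_{\rm CC}^{-1}\ell$ on the $m_0$ axis. This would give $\ell^{\rm T}I_{\rm CC}^{-1}\ell=0$, which is impossible. ∎

### S.4 Proof of Theorem 1(ii)

Let $F$ be as in Lemma 2. We must show that $F\equiv0$. We first continue the trajectory to complex times and show that $F$ vanishes on a product set. We then show that each factor of the product is too large to allow a nonzero $F$.

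Write $\omega=du/v(u)$. For $u\in M$, let $\mathcal L(u)$ be the set of endpoints of paths in $M$ that start at $u$ and satisfy $\int\omega=0$.

**Lemma S.1.** *Assume (C3) and (C4), and let $U$ be a neighborhood of $a$. There are points $u_1,\dots,u_d\in U\cap M$ such that no $\mathcal L(u_j)$ contains a marked point, and every entire function that vanishes on the curve $\mu$ also vanishes on $\mathcal L(u_1)\times\dots\times\mathcal L(u_d)$.*

*Proof.* Give $M$ the length metric $|\omega|$. The poles of $\omega$ are at infinite distance, so this metric is complete. Let $\pi:\widetilde M\to M$ be the universal cover, with the lifted metric. It is a complete, locally compact length space, so its closed bounded sets are compact. Call a point of $\widetilde M$ marked if its image is marked. The marked points form a discrete set.

Lift the trajectory to $\widetilde m$, and let $T$ be the primitive of $\omega$ on $\widetilde M$ with $T\{\widetilde m(t)\}=t$. Every critical point of $T$ is marked. Let $\mathcal V$ be the countable set of values of $T$ at marked points. For complex $x$, put

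$$T_j=T-t_j+x,\qquad \mathcal V_j=\mathcal V-t_j+x.$$

By (C4), the sets $\mathcal V_j$ are disjoint. For $x$ outside a countable union of lines, $\bigcup_j\mathcal V_j$ omits $0$ and has at most one point on each line through $0$. Fix such an $x$ close enough to a large real number that $u_j=m(t_j-x)$ is defined and lies in $U$ for every $j$. Then $\mathcal L(u_j)=\pi\{T_j^{-1}(0)\}$, which contains no marked point.

*Step 1: linking the points of a fiber.* Fix $j$. For $\zeta\in\widetilde M$, consider the paths that start at $\zeta$ and that $T_j$ maps onto the linearly parametrized segment from $T_j(\zeta)$ to $0$. Such lifts exist locally, since $T_j$ is locally a power map. They are Lipschitz, so completeness extends them over the whole segment. Let $\mathcal R(\zeta)\subset T_j^{-1}(0)$ be the set of their endpoints.

A lift is unique until it meets a marked point. Thus $\mathcal R(\zeta)$ is either a single point or equal to $\mathcal R(\zeta_*)$ for a marked point $\zeta_*$.

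Moreover, $\mathcal R(\zeta')\subset\mathcal R(\zeta)$ for all $\zeta'$ near $\zeta$. Indeed, by the Arzelà–Ascoli theorem, lifts from points tending to $\zeta$ have a subsequence converging to a lift from $\zeta$. Their endpoints lie in the discrete set $T_j^{-1}(0)$, so they are eventually equal to the limiting endpoint.

Call two points of $T_j^{-1}(0)$ *adjacent* if they lie in a common set $\mathcal R(\zeta_*)$ with $\zeta_*$ marked, and consider the equivalence relation this generates. Each $\mathcal R(\zeta)$ lies in one class, and that class is locally constant in $\zeta$. Since $\widetilde M$ is connected and $\mathcal R(\zeta)=\{\zeta\}$ on the fiber, there is only one class. Any two points of the fiber are therefore joined by a finite chain of adjacent points.

*Step 2: changing one coordinate at a time.* Let $F$ be entire and vanish on the curve. For $\zeta_j\in T_j^{-1}(0)$, let $y_j(\tau)$ be $\pi$ composed with the local inverse of $T_j$ at $\zeta_j$. Call $(\zeta_1,\dots,\zeta_d)$ *null* if $F\{y_1(\tau),\dots,y_d(\tau)\}=0$ for all small $\tau$. The tuple with $\zeta_j=\widetilde m(t_j-x)$ is null, since then $y_j(\tau)=\mu_j(x-\tau)$.

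Suppose that $(\zeta_1,\dots,\zeta_d)$ is null and that $\zeta_1,\zeta_1'\in\mathcal R(\zeta_*)$ are adjacent. The closed segment from $0$ to $T_1(\zeta_*)$ meets $\mathcal V_1$ only at its endpoint, and meets no other $\mathcal V_j$. Hence $y_2,\dots,y_d$ continue holomorphically, with finite values, to a neighborhood of this segment.

Take a small connected neighborhood of the union of the lifts from $\zeta_*$ to $\zeta_1$ and to $\zeta_1'$, and remove $\zeta_*$. The remaining open set is connected, and

$$\zeta\mapsto F\left[\pi(\zeta),\,y_2\{T_1(\zeta)\},\dots,y_d\{T_1(\zeta)\}\right]$$

is holomorphic on it. This function vanishes near $\zeta_1$, and so also near $\zeta_1'$. Thus $(\zeta_1',\zeta_2,\dots,\zeta_d)$ is null. The same argument applies to every coordinate. By Step 1, every tuple is null, which proves the lemma. ∎

The next lemma uses the following classical facts (Levin 1996).

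- An entire quotient of entire functions of order at most $\rho$ has order at most $\rho$.
- An entire function of order at most $\rho$ that is bounded on the sides of a sector of opening less than $\pi/\rho$ is bounded in that sector (Phragmén–Lindelöf).
- An entire function that is bounded in a quadrant is bounded there by its supremum on the two sides.

The last case of the proof is in the spirit of the cross-shaped uniqueness sets of Ascensi et al. (2009).

**Lemma S.2.** *Suppose that $\sigma\ge\sigma_*$. There is a neighborhood $U$ of $a$ with the following property. Let $u_0\in U\cap M$ be such that $\mathcal L(u_0)$ contains no marked point. Let $f$ be entire, vanish on $\mathcal L(u_0)$, and satisfy*

$$|f(u)|\le{\rm const}\cdot\exp\{|u-\xi|^2/(2\sigma^2)\}$$

*for two distinct real values of $\xi$. Then $f\equiv0$.*

*Proof.* The form $\lambda\omega$ has a simple pole at $a$ with residue $1$. Hence $g=\exp(\lambda\int\omega)$ maps a neighborhood $U$ of $a$ biholomorphically onto a disc centered at $g(a)=0$. We consider four cases.

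*Case 1: some residue of $\lambda\omega$ is not rational.* A suitably oriented loop has $\varrho=\exp(\lambda\oint\omega)$ with $|\varrho|\le1$ and $\varrho$ not a root of unity. The points $g^{-1}\{\varrho^jg(u_0)\}$, $j\ge0$, are distinct and lie in a compact subset of $U$. Along a path in $U\setminus\{a\}$ from $u_0$ to the $j$th point, $\lambda\int\omega$ equals $j\lambda\oint\omega$ modulo $2\pi i$. Adding multiples of the chosen loop and of a loop around $a$ makes this integral zero. Thus $\mathcal L(u_0)$ has a finite accumulation point, and $f\equiv0$.

In the other cases, all residues of $\lambda\omega$ are rational. They include $1$, so they generate $N^{-1}\mathbb Z$, where $N$ is their least common denominator. The loop integrals of $N\lambda\omega$ then form exactly $2\pi i\mathbb Z$. It follows that $H=\exp(N\lambda\int\omega)$ is single-valued and zero-free on $M$, and that

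$$\mathcal L(u_0)=\{u\in M:H(u)=\gamma\},\qquad \gamma=H(u_0)\ne0.$$

*Case 2: $v$ has a multiple zero.* At that zero, $H'/H$ has a pole of order at least two, so $H$ has an essential singularity. Since $H$ omits $0$, Picard's great theorem shows that it takes the value $\gamma$ in every neighborhood of the singularity. Again $f\equiv0$.

In the remaining cases $v$ is commensurable, and we may take $H=e^PA/B$. The zeros of $Ae^P-\gamma B$ lie in $\mathcal L(u_0)$. They are simple, because $H'=N\lambda H/v$ vanishes in $M$ only at marked points. Since $\sigma\ge\sigma_*$, we have $\deg P\ge2$.

*Case 3: $\rho=\deg P\ge3$.* The function $f_1=f/(Ae^{P/2}-\gamma Be^{-P/2})$ is entire of order at most $\rho$. On every ray from $0$ with ${\rm Re}(p_\rho u^\rho)\ne0$, the denominator eventually exceeds $\exp(\epsilon|u|^\rho)$ in modulus for some $\epsilon>0$. Hence $f_1\to0$ on all but finitely many rays. Choose such rays to divide the plane into sectors of opening less than $\pi/\rho$. Then $f_1$ is bounded, and Liouville's theorem gives $f_1\equiv0$.

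*Case 4: $\deg P=2$ and $|p_2|\sigma^2\ge1$.* Replacing $H$ by $1/H$ if necessary, assume that $p_2>0$. Let $\bar\xi$ be the midpoint of the two values of $\xi$. The two bounds on $f$ give, for some $\eta>0$,

$$|f(u)e^{\bar\xi u/\sigma^2}|\le{\rm const}\cdot\exp\left(p_2|u|^2/2-\eta|{\rm Re}\,u|\right).$$

Define the entire function

$$f_1(u)=\frac{f(u)e^{\bar\xi u/\sigma^2}}{A(u)e^{p_2u^2/2}-\gamma B(u)e^{-p_2u^2/2-p_1u}},$$

which has order at most two. Far out on either axis, the denominator is at least a positive multiple of $\exp(p_2|u|^2/2)$ in modulus. On the imaginary axis this uses that $p_1$ is real. Thus $f_1$ is bounded on both axes and tends to zero along the real axis. On the ray $\arg u=\epsilon$, with $0<\epsilon<\pi/4$,

$$\log|f_1(u)|\le p_2(1-\cos2\epsilon)|u|^2/2+O(1).$$

Fix $\tau>0$, and choose $\epsilon$ so small that $p_2(1-\cos2\epsilon)/2<\tau\sin2\epsilon$. Then $f_1(u)e^{i\tau u^2}$ is bounded on the rays with arguments $0$, $\epsilon$ and $\pi/2$. Both sectors between these rays have opening less than $\pi/2$, so this function is bounded in the first quadrant. It is therefore bounded there by the supremum of $|f_1|$ on the axes, which does not depend on $\tau$.

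Letting $\tau\to0$ shows that $f_1$ is bounded in the first quadrant. The other quadrants are treated in the same way, using $e^{\pm i\tau u^2}$. Hence $f_1$ is constant, and its limit along the real axis shows that the constant is zero. ∎

To finish the proof of Theorem 1(ii), take $U$ from Lemma S.2 and $u_1,\dots,u_d$ from Lemma S.1. The bound (2) holds for at least two values of $x$, and each $\mu_j$ is injective. Hence $F$, as a function of any one coordinate with the others fixed, meets the growth requirement of Lemma S.2.

Applying that lemma to the first coordinate shows that $F$ vanishes on $\mathbb C\times\mathcal L(u_2)\times\dots\times\mathcal L(u_d)$. Repeating this for the other coordinates gives $F\equiv0$. By Lemma 2, $\Lambda_0^\perp=\{0\}$. ∎

### S.5 Proof of Corollary 1

If $k=1$, then $v$ is commensurable with $N=1$. Here $P=0$ when $l=0$, and $\deg P=l$ otherwise. For $l=2$, (3) gives $p_2=\kappa_2/2$. For $l\ge3$, we have $\sigma_*=0$. If $(k,l)=(2,0)$, then $v'(a_2)=-v'(a_1)$ and $P=0$. This proves the table.

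Now let $k\ge2$ and $k+l\ge3$. Outside a null set of $\theta$, the zeros $a_i$ and poles $b_i$ are simple and depend locally analytically on $\theta$. The ratio

$$\frac{v'(a_1)}{v'(a_2)}=-\prod_{i=3}^k\frac{a_1-a_i}{a_2-a_i}\prod_{i=1}^l\frac{a_2-b_i}{a_1-b_i}$$

is a nonconstant holomorphic function of the complexified coefficients. It is therefore nonconstant on every real open set, and is rational only on a null set. Thus $\sigma_*=0$ almost everywhere outside the four families.

Locally, the integrals in (C4) are countably many analytic functions of $\theta$. Multiplying $v$ by a constant divides each of them by that constant, so none is identically equal to a positive gap. Hence (C4) holds almost everywhere, and Theorem 1(ii) gives $I_0=0$ almost everywhere.

At those points, the convolution theorem bounds the asymptotic variance of a regular estimator below by $I_{\rm CC}^{-1}$. For a fixed distribution of $(C,X,Z)$, this matrix is continuous in $\beta$. If the estimator's variance is also continuous, the bound extends to every $\beta$. ∎

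### S.6 Proof of Theorem 2

In the four families, $A$, $B$, $P$ and $q$ are smooth in $\theta$. By (5), near the true parameter, $\mathbf b$ and its first derivatives in $\beta$ are bounded by ${\rm const}\cdot\exp(\eta|y|^2)$ for some $\eta<1/(4\sigma^2)$. This envelope is square integrable because $\mu(X)$ is bounded. The sample matrices in (6) are therefore consistent. The matrix $V$ is nonsingular, because the functions $R\Phi$ are linearly independent and $Y$ has a positive density given $\Delta=0$.

Write a bar for a sample average at the true parameter. Taylor expansion gives

$$\widehat\beta_{\rm CC}-\beta=I_{\rm CC}^{-1}\,\overline{\Delta S^F}+o_p(n^{-1/2}).$$

Likewise, the average in (6) equals $\overline{(1-\Delta)\mathbf b}-D(\widehat\beta_{\rm CC}-\beta)+o_p(n^{-1/2})$. Substituting,

$$\widehat\beta-\beta=(I_{\rm CC}+J)^{-1}\left\{\overline{\Delta S^F}+D^{\rm T}V^{-1}\overline{(1-\Delta)\mathbf b}\right\}+o_p(n^{-1/2}).$$

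The two terms in braces have mean zero and are uncorrelated, with variances $I_{\rm CC}/n$ and $J/n$. The central limit theorem gives the stated limit.

Differentiating $E_\beta\{\mathbf b(Y;\beta)\mid X\}=0$ gives $D=E\{(1-\Delta)\mathbf b\,(S^F)^{\rm T}\}$. As $K$ grows, the null spaces of $D$ decrease. By Section S.3, their intersection is the $m_0$ axis. They are finite dimensional, so they equal this axis for all large $K$. The argument at (S.4), with $J$ in place of $I_0$, gives the strict improvement. ∎

### S.7 Proof of Proposition 2

The Gompertz trajectory is $m(t)=\exp(e^{-\theta t}\log m_0)$. Thus $\mu_j=\exp(-s\alpha^{j-1})$, where $s$ ranges over $(0,\infty)$ as $x$ ranges over $\mathbb R$. Put $\boldsymbol\alpha=(1,\alpha,\dots,\alpha^{d-1})^{\rm T}$. The condition in the proposition says that $\mathbf k^{\rm T}\boldsymbol\alpha=0$ for some nonzero integer vector $\mathbf k$.

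Suppose that there is no such vector. Let $F(u)=\sum_{\mathbf k}f_{\mathbf k}u^{\mathbf k}$ be entire and vanish on the curve. Then

$$\sum_{\mathbf k}f_{\mathbf k}\exp(-s\,\mathbf k^{\rm T}\boldsymbol\alpha)=0\quad\text{for all }s>0,\qquad \sum_{\mathbf k}|f_{\mathbf k}|<\infty.$$

The exponents $\mathbf k^{\rm T}\boldsymbol\alpha$ are distinct, and only finitely many lie below any bound. If $F\not\equiv0$, the nonzero term with the smallest exponent dominates as $s\to\infty$, a contradiction. Lemma 2 gives $I_0=0$.

Conversely, suppose that $\mathbf k^{\rm T}\boldsymbol\alpha=0$, and let $\mathbf k^+$ and $\mathbf k^-$ be the positive and negative parts of $\mathbf k$. The polynomial $\Phi(u)=u^{\mathbf k^+}-u^{\mathbf k^-}$ vanishes on the curve. Its gradient there has entries $\mu^{\mathbf k^+}k_j/\mu_j$ and is nonzero. By (S.2), the covariance of $(1-\Delta)\mathcal U(\Phi^2)\in\Lambda_0^\perp$ with the score for $\sigma^2$ is $E\{(1-\Delta)|\nabla\Phi(\mu)|^2\}>0$. Hence $I_0\ne0$. ∎
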